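\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\title{\Large\bf On the Spectrum of Population Monotonicity Ratios\\ of Independent Set Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The population monotonicity ratio of a cooperative game is the least $r\geq 1$ such that some monotone allocation scheme pays every coalition between its value and $r$ times its value.
Wang, Xiao, Du and Xu characterized the independent set games of ratio $1$ by local conditions on the underlying graph.
We show that the ratios of unweighted independent set games are exactly $1$, $3/2$, $5/3$ and the rational numbers that are at least $7/4$.
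The games of ratio at most $r$ have a local characterization if and only if $r<7/4$, and in this range we give one that can be checked in polynomial time.
Moreover, recognizing these games is NP-hard for every fixed $r<2$ that is sufficiently close to $2$.

\medskip
\noindent\textbf{Keywords:} Cooperative game $\cdot$ Approximate population monotonicity $\cdot$ Independent set $\cdot$ Local characterization

\noindent\textbf{Mathematics Subject Classification:} 05C57 $\cdot$ 05C69 $\cdot$ 68Q17 $\cdot$ 91A12
\end{abstract}

\section{Introduction}
An independent set game \cite{DIN99} is a profit sharing game played by the edges of a graph.
One may think of the vertices as projects and of the edges as workers.
A project runs only if all its incident workers take part, and no worker can serve twice.
A team of workers therefore earns the largest number of pairwise non-adjacent projects that it can fully staff.

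A population monotonic allocation scheme (PMAS), as defined by Sprumont \cite{Spru90}, divides the earnings of every team so that nobody loses when the team grows.
Many games have no such scheme.
One can then keep monotonicity and relax the budget, as in the work of Immorlica et al.\ \cite{IMM08}.
We allow each coalition to be paid between its value and $r$ times its value, and we write $\rho(G)$ for the least $r$ that makes a monotone scheme possible on the graph $G$.
Equivalently, $1/\rho(G)$ is the largest fraction of its value that a monotone scheme can guarantee to every coalition without ever overpaying.

Exact population monotonicity has been characterized for vertex cover games \cite{XFD20}, matching games \cite{XF22} and assignment games \cite{Sol22}.
For independent set games, Deng et al.\ \cite{DIN99} determined when the core is non-empty, Xiao et al.\ \cite{XWF21} determined when the game is convex, and Liu et al.\ \cite{LXF21} described the PMASes of the convex games.
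The closest work to ours is that of Wang et al.\ \cite{WXDX22}.
They characterized the graphs with $\rho(G)=1$ by two conditions that can be checked within a bounded distance of each vertex.
We know of no published result on the other values of $\rho$.

We determine how far a characterization of this kind can be extended.
Our main result (Theorem \ref{thm:spectrum}) is that the set of all values of $\rho$, which we call the \emph{spectrum}, is
\[
\Big\{1,\frac32,\frac53\Big\}\cup\Big(\mathbb{Q}\cap\Big[\frac74,\infty\Big)\Big).
\]
The point $7/4$ is also the exact limit of local characterizations.
For $r<7/4$, we characterize the graphs with $\rho(G)\leq r$ by a condition on degrees and a condition on triangles.
For every real $r\geq 7/4$, no condition on balls of bounded radius characterizes them (Theorem \ref{thm:local}).
Efficient recognition also fails before the ratio reaches $2$, unless $\mathrm{P}=\mathrm{NP}$: there is a constant $r_0<2$ such that deciding $\rho(G)\leq r$ is NP-hard for every fixed $r\in[r_0,2)$ (Theorem \ref{thm:hard}).
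A similar question about possible values was recently studied for graph conductance by Bassan et al.\ \cite{BSSS26}.

Section \ref{sec:pre} fixes the terminology and recalls two tools.
Section \ref{sec:main} treats the ratios below $7/4$, constructs graphs for all the other ratios, and then proves the three theorems.
Section \ref{sec:dis} compares the results with those for exact PMASes and for the core, and raises two questions.

\section{Preliminaries}\label{sec:pre}
\subsection{Game theory}
Let $\Gamma=(N,\gamma)$ be a cooperative game with player set $N$ and characteristic function $\gamma:2^N\to\mathbb{R}_+$, where $\gamma(\emptyset)=0$.
For $r\geq 1$, an \emph{$r$-PMAS} assigns a non-negative vector $(x_{S,i})_{i\in S}$ to each non-empty coalition $S\subseteq N$, subject to
\begin{enumerate}
\item[--] \emph{approximate efficiency}: $\gamma(S)\leq\sum_{i\in S}x_{S,i}\leq r\gamma(S)$;
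\item[--] \emph{monotonicity}: $x_{S,i}\leq x_{T,i}$ whenever $i\in S\subseteq T$.
\end{enumerate}
A $1$-PMAS is a PMAS.

\subsection{Graph theory}
Graphs are finite and simple.
For a vertex $v$ of $G=(V,E)$, we write $\delta(v)$ for its incident edges, $N(v)$ for its neighbors and $d(v)$ for its degree.
As in \cite{WXDX22}, we put $N(u,v)=\{w\in V:N(w)=\{u,v\}\}$, and $V\langle S\rangle=\{v\in V:\delta(v)\subseteq S\}$ for $S\subseteq E$.
Vertices of degree one and their edges are \emph{pendant}.
For $U\subseteq V$, the induced subgraph $G[U]$ has edge set $E[U]$ and independence number $\alpha(U)$.

For an edge weighting $y$ and $S\subseteq E$, we write $y(S)=\sum_{e\in S}y_e$, and we call $y(\delta(v))$ the \emph{load} of $v$.
A \emph{fractional matching} is a non-negative weighting with all loads at most $1$.
To \emph{pad $v$ to degree $m$} is to attach $m-d(v)$ new leaves to $v$.

The \emph{$R$-ball} at $v$ is the subgraph induced by the vertices within distance $R$ of $v$, rooted at $v$.
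A graph property is \emph{local} if there are a radius $R$ and a family $\mathcal{B}$ of rooted graphs such that a graph has the property exactly when each of its $R$-balls is isomorphic to a member of $\mathcal{B}$.

The next lemma is due to Boulala and Uhry \cite{BU79}; we include a short proof.

\begin{lemma}\label{lem:partition}
If $F$ has no $K_4$ minor, then $V(F)$ can be partitioned into sets $U_1,\dots,U_h$, each inducing a single vertex, an edge or an odd cycle, with $\sum_j\alpha(U_j)\leq\alpha(V(F))$.
\end{lemma}
\begin{proof}
Give cost $1$ to a vertex or an edge, and cost $k$ to a cycle of length $2k+1$.
An odd cycle with a chord splits into a shorter odd cycle and some edges, at the same total cost.
So it suffices to cover $V(F)$ by disjoint vertices, edges and odd cycles, not necessarily induced, of total cost at most $\alpha(V(F))$.

We use induction.
Since $F$ has no $K_4$ minor, it has a vertex $v$ of degree at most two.
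If $N(v)\cup\{v\}$ is a clique, take it as one part and delete it, which lowers the independence number.
Otherwise $v$ has two non-adjacent neighbors $u,w$.
Contract $uvw$ to a single vertex $v^*$, which also lowers the independence number, and cover the resulting graph.
If all edges at $v^*$ in its part come from the same vertex, say $u$, replace $v^*$ by $u$ and add the part $vw$.
Otherwise that part is a cycle, and we replace $v^*$ by the path $uvw$.
In both cases the cost rises by one.
\end{proof}

For Theorem \ref{thm:hard} only, we need the following result of Feige et al.\ \cite{FHKS02}, which builds on Petrank \cite{Pet94}.

\begin{lemma}\label{lem:gap}
There is a constant $\varepsilon>0$ such that, given a $5$-regular graph on $n$ vertices, it is NP-hard to distinguish whether it is $3$-colorable or every assignment of three colors to its vertices leaves at least $\varepsilon n$ edges monochromatic.
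\end{lemma}

\section{Population monotonicity ratios of independent set games}\label{sec:main}
Let $G=(V,E)$ be a graph without isolated vertices.
The \emph{independent set game} $\Gamma_G$ has player set $E$ and characteristic function $\gamma(S)=\alpha(V\langle S\rangle)$.
Its \emph{population monotonicity ratio} $\rho(G)$ is the least $r\geq 1$ for which $\Gamma_G$ has an $r$-PMAS.

\subsection{A linear program for the ratio}
Call a vertex \emph{inner} if it is neither pendant nor adjacent to a pendant vertex, and let $W$ be the set of inner vertices.
A vertex whose neighbors are all inner is itself inner.
Hence the \emph{closure}
\[
\overline{U}=U\cup\{w\in V:N(w)\subseteq U\}
\]
of a set $U\subseteq W$ lies in $W$.
We call $U$ \emph{closed} if $\overline{U}=U$.
For every coalition $S$, the set $U_S=V\langle S\rangle\cap W$ is closed.
If $S$ consists of all edges meeting $U$, then $V\langle S\rangle=\overline{U}$, so closures are closed.

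Let $E_0$ be the set of pendant edges. Then
\begin{equation}\label{eq:value}
\gamma(S)=|S\cap E_0|+\alpha(U_S).
\end{equation}
Indeed, an independent set in $U_S$ can be extended by one pendant endpoint of each edge of $S\cap E_0$.
Conversely, every vertex of $V\langle S\rangle\setminus W$ lies on an edge of $S\cap E_0$, and an independent set meets each edge at most once.

For a fractional matching $y$ of $G[W]$ and $U\subseteq W$, put
\[
f_y(U)=|U|-y(E[U]).
\]
This function is non-decreasing in $U$ because the loads are at most $1$.
It is subadditive on disjoint sets because $y\geq 0$.

\begin{lemma}\label{lem:lp}
Let $r\geq 1$.
The game $\Gamma_G$ has an $r$-PMAS if and only if $G[W]$ has a fractional matching $y$ with $f_y(U)\leq r\alpha(U)$ for every closed set $U$.
In particular, $\rho(G)$ exists and is rational.
\end{lemma}
\begin{proof}
Suppose that $x$ is an $r$-PMAS.
For $v\in W$ we have $\gamma(\delta(v))=1$, so we can choose numbers $0\leq\pi_{v,i}\leq x_{\delta(v),i}$, for $i\in\delta(v)$, with sum $1$.
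Then $y_{uv}=\min\{\pi_{u,uv},\pi_{v,uv}\}$ defines a fractional matching of $G[W]$.
Let $U\neq\emptyset$ be closed, and let $S$ consist of the edges meeting $U$.
By monotonicity,
\[
r\alpha(U)=r\gamma(S)\geq\sum_{i\in S}x_{S,i}\geq\sum_{i\in S}\ \max_{v\in i\cap U}\pi_{v,i}=f_y(U).
\]

Conversely, let $y$ be given, and extend it by zero to $E$.
For each $v\in W$ choose numbers $\pi_{v,i}\geq y_i$, for $i\in\delta(v)$, with sum $1$.
Set $x_{S,i}=1$ if $i\in E_0$.
Otherwise set $x_{S,i}=\max_{v\in i\cap U_S}\pi_{v,i}$, where an empty maximum is $0$.
This scheme is monotone.
The non-pendant edges of $S$ receive at most $f_y(U_S)\leq r\alpha(U_S)$ in total.
They receive at least $\alpha(U_S)$, since the sets $\delta(v)$ are disjoint as $v$ ranges over an independent set.
Approximate efficiency follows from \eqref{eq:value}.

Thus $\rho(G)$ is the optimum of a feasible, bounded linear program in $y$ and $r$ with integer coefficients.
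\end{proof}

Closures can be avoided in constructions.
For a graph $H$ without isolated vertices, let $H^+$ be obtained by attaching a new path of length two to every vertex.
The inner vertices of $H^+$ are the vertices of $H$, and all subsets of $V(H)$ are closed.
For $r<2$, it is convenient to rescale the program as follows.
Degrees and loads in the next lemma refer to $H$.

\begin{lemma}\label{lem:excess}
Let $1\leq r<2$ and $s=1/(2-r)$.
Then $\rho(H^+)\leq r$ if and only if some weighting $z\geq 0$ of $E(H)$ satisfies
\begin{align}
z(\delta(v))&\leq s-d(v)&&\text{for all }v\in V(H),\label{eq:cap}\\
s|U|-|E[U]|-z(E[U])&\leq(2s-1)\alpha(U)&&\text{for all }U\subseteq V(H).\label{eq:set}
\end{align}
If $U$ induces a cycle of length $2k+1$, then \eqref{eq:set} reads $z(E[U])\geq s-k-1$.
If $z\geq 0$, $H[U]$ has no $K_4$ minor, and \eqref{eq:set} holds for the induced odd cycles of $H[U]$, then it holds for $U$.
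\end{lemma}
\begin{proof}
Substitute $z_e=sy_e-1$ in Lemma \ref{lem:lp}, and note that $sr=2s-1$.
For a single vertex, \eqref{eq:set} says that $s\geq 1$.
For an edge $e$, it says that $z_e\geq 0$.
The left side of \eqref{eq:set} is subadditive on disjoint sets, so the last assertion follows from Lemma \ref{lem:partition}.
\end{proof}

\subsection{Ratios below $7/4$}
Let $G^\circ$ be obtained from $G[W]$ by deleting every edge $uv$ with $|N(u,v)|\geq 2$.
Neighborhoods $N(\cdot)$ and $N(\cdot,\cdot)$ still refer to $G$.
Let $D$ be the maximum degree of $G^\circ$, with the convention that $D=1$ if $G^\circ$ has no edge.
A triangle of $G^\circ$ is \emph{heavy} if at least two of its vertices have degree at least three in $G^\circ$.

If $u,v\in W$ and $w\in N(u,v)$, then $wu$ and $wv$ are edges of $G^\circ$.
This is because $w$ is inner, $N(w,u)\subseteq\{v\}$ and $N(w,v)\subseteq\{u\}$.

The first step of the next proof is a quantitative form of the argument on adjacent vertices in \cite{XWF21,WXDX22}.

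\begin{lemma}\label{lem:lower}
We have $\rho(G)\geq 2-1/D$.
If $G^\circ$ has a heavy triangle, then $\rho(G)\geq 7/4$.
\end{lemma}
\begin{proof}
Take $y$ from Lemma \ref{lem:lp} for $r=\rho(G)$, and put $t=2-r$.
Whenever $\overline{U}$ is a clique, we have $f_y(U)\leq f_y(\overline{U})\leq r$.
The closure of an edge $uv$ of $G^\circ$ is the clique $\{u,v\}\cup N(u,v)$.
Hence $y_{uv}\geq t$, which gives $Dt\leq 1$.

Now let $T$ be a heavy triangle.
By the first part, we may assume that $D=3$.
We claim that $T$ can be chosen so that $\overline{T}$ is a clique.
Every $w\in\overline{T}\setminus T$ has two or three neighbors, all in $T$.
If some such $w$ has $N(w)=\{u,v\}$, then $N(u,v)=\{w\}$, and $\{u,v,w\}$ is a closed heavy triangle that we use instead of $T$.
Otherwise every such $w$ has $N(w)=T$.
Its edges belong to $G^\circ$, because the vertices of $T$ then have degree at least three in $G$.
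Since $D=3$, there is at most one such $w$, and the claim follows.

Consequently $y(E[T])\geq 3-r=1+t$.
At least two edges of $G^\circ$ leave $T$.
Adding the three loads in $T$ gives $2(1+t)+2t\leq 3$, so $t\leq 1/4$.
\end{proof}

The matching upper bound uses the minimum degree induction familiar from linear inequalities for triangle-free graphs; see \cite{RK91}.

\begin{lemma}\label{lem:upper}
If $D\leq 3$ and $G^\circ$ has no heavy triangle, then $\rho(G)=2-1/D$.
\end{lemma}
\begin{proof}
Let $\alpha^\circ(U)$ be the independence number of $G^\circ[U]$.
We first show that $\alpha^\circ(U)=\alpha(U)$ when $U$ is closed.
Choose a maximum independent set $I$ of $G^\circ[U]$ with as many vertices of degree two in $G$ as possible.
Suppose that $u,v\in I$ are adjacent in $G$.
Then $N(u,v)$ has at least two elements, all in $U\setminus I$, and $u,v$ have degree at least three in $G$.
Replacing $u,v$ by two elements of $N(u,v)$ contradicts the choice of $I$.
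So $I$ is independent in $G$.

Put $y_e=1/D$ on the edges of $G^\circ$, and $y_e=0$ on the other edges of $G[W]$.
If $D=3$, choose in each triangle of $G^\circ$ one edge whose endpoints have degree two in $G^\circ$, and raise its weight to $2/3$.
Then $y$ is a fractional matching, and every triangle of $G^\circ$ has weight $1+1/D$.

We prove by induction that $f_y(U)\leq(2-1/D)\alpha^\circ(U)$ for all $U\subseteq W$.
Let $v$ have minimum degree $k$ in $G^\circ[U]$, and let $B$ consist of $v$ and its neighbors in that graph.
Since $\alpha^\circ(U\setminus B)\leq\alpha^\circ(U)-1$, it suffices to show that $f_y(U)-f_y(U\setminus B)\leq 2-1/D$.

If $v$ lies in a triangle of $G^\circ[U]$, then $k=2$, since the triangle is not heavy.
The difference is then at most $3-(1+1/D)$, as required.
Otherwise at least $k^2$ edges of $G^\circ[U]$ meet $B$, and the difference is at most
\[
k+1-\frac{k^2}{D}=2-\frac1D-\frac{(k-1)(k+1-D)}{D}.
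\]
The product $(k-1)(k+1-D)$ is non-negative for every integer $k\geq 0$, as $1\leq D\leq 3$.
This completes the induction, and Lemmas \ref{lem:lp} and \ref{lem:lower} give the result.
\end{proof}

\subsection{Chains of pentagons}
We turn to the ratios above $7/4$.
Both of our constructions are chains with links of two kinds.
One kind passes spare capacity to the next link, and the other consumes it.
We order the links by a mechanical word \cite[Chapter 2]{Lot02}, so that the amount passed on always stays between $0$ and $1$.
Spreading a rational density evenly in this way also underlies the balanced graphs of Ruci\'nski and Vince \cite{RV86}.

Fix an integer $m\geq 4$ and coprime integers $0<p<q$.
Put $\sigma_0=1$, and for $1\leq j\leq q$ put
\[
\sigma_j=\frac{jp}{q}-\Big\lfloor\frac{jp}{q}\Big\rfloor,\qquad c_j=\sigma_{j-1}+\frac pq-\sigma_j.
\]
Then $c_j\in\{0,1\}$, $c_1=c_q=1$ and $\sum_jc_j=p+1$.
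A non-empty interval $J=\{h+1,\dots,k\}\subseteq\{1,\dots,q\}$ is \emph{$\theta$-admissible} if there are $\xi_h,\dots,\xi_k\in[0,1]$ with
\begin{equation}\label{eq:orbit}
\xi_j=\xi_{j-1}+\theta-c_j\qquad\text{for all }j\in J.
\end{equation}
The numbers $\sigma_j$ show that $\{1,\dots,q\}$ is $(p/q)$-admissible.

To build the graph $P=P(m,p,q)$, start with disjoint edges $a_jb_j$ for $1\leq j\leq q-1$, called \emph{rungs}.
For each $j\in\{1,\dots,q\}$, do the following, using a new middle vertex for every path.
\begin{enumerate}
\item[--] If $c_j=0$, add the edge $a_{j-1}a_j$ and a path of length two from $b_{j-1}$ to $b_j$.
With the two rungs, these form a pentagon.
\item[--] If $c_j=1$, add a vertex $w_j$, and join it by a path of length two to each of $a_{j-1},b_{j-1},a_j,b_j$ that exists.
This forms two pentagons sharing $w_j$, or one pentagon if $j\in\{1,q\}$.
\end{enumerate}
Finally, pad $w_1$ and every $a_j$ to degree $m$, and pad $w_q$ to degree $4$.
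Every $b_j$ has degree $3$, and every $w_j$ with $j>1$ has degree $4$.

\emph{Link $j$} consists of the pentagons formed in step $j$ and the leaves attached to them.
Let $P_J$ be the union of the links indexed by an interval $J$.
Its pentagons are glued in a row, each to the next along a rung or at a vertex.
Hence $P_J$ is outerplanar, and these pentagons are its only induced cycles.

\begin{lemma}\label{lem:pent}
Let $1\leq r<2$, $s=1/(2-r)$ and $\theta=s-m$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\rho(P^+)\leq r$, then $\theta\geq p/q$.
\item If $0\leq\theta<1$ and $J$ is $\theta$-admissible, then $\rho(P_J^+)\leq r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $z$ from Lemma \ref{lem:excess}.
There are $(q-p-1)+2(p+1)-2=q+p-1$ pentagons, and each has weight at least $s-3$.
Let $Z$ be the set of all vertices $a_j$, $b_j$ and $w_j$.
Every edge of a pentagon has an endpoint in $Z$.
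Only the rungs lie in two pentagons, and they have both endpoints in $Z$.
Adding \eqref{eq:cap} over $Z$ therefore gives
\[
(q+p-1)(s-3)\leq q\theta+(q-1)(s-3)+p(s-4),
\]
which is $p\leq q\theta$.

(ii) Take numbers $\xi_j$ as in \eqref{eq:orbit}.
Give weight $\theta$ to every rung of $P_J$.
For $j\in J$, give the following weights, in order, to the two edges of each listed path that exists:
\[
\begin{array}{lll}
c_j=0:&\text{from }b_{j-1}\text{ to }b_j,&\xi_{j-1}\ \text{ and }\ m-3-\xi_j;\\
c_j=1:&\text{from }b_{j-1}\text{ to }w_j,&\xi_{j-1}\ \text{ and }\ m-3-\xi_{j-1};\\
c_j=1:&\text{from }w_j\text{ to }b_j,&\xi_j\ \text{ and }\ m-3-\xi_j.
\end{array}
\]
All other edges get weight $0$.
The weights are non-negative because $m\geq 4$.

We check \eqref{eq:cap} using the degrees in $P$, which are at least those in $P_J$.
The load of $a_j$ is $\theta=s-m$.
The load of $b_j$ is at most $\theta+(m-3-\xi_j)+\xi_j=s-3$.
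For $j>1$, the load of $w_j$ is at most $(m-3-\xi_{j-1})+\xi_j=s-4$.
The load of $w_1$ is $\xi_1=\xi_0+\theta-1\leq s-m$.
Middle vertices have load at most $m-3$, and leaves have load $0$.

A pentagon with $c_j=0$ has weight $2\theta+\xi_{j-1}+m-3-\xi_j=s-3$.
A pentagon with $c_j=1$ has weight $\theta+m-3=s-3$.
Outerplanar graphs have no $K_4$ minor, so Lemma \ref{lem:excess} completes the proof.
\end{proof}

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.95,font=\small]
\draw (0,0)--(1,.8)--(5,.8)--(6,0)--(7,.8)--(11,.8)--(12,0);
\draw (0,0)--(1,-.8)--(5,-.8)--(6,0)--(7,-.8)--(11,-.8)--(12,0);
\draw (-.7,.4)--(0,0)--(-.7,-.4);
\draw (12.7,.4)--(12,0)--(12.7,-.4);
\foreach \x/\n in {2/1,4/2,8/3,10/4}{
  \draw (\x,-.8)--(\x,1.6);
  \fill (\x,1.6) circle (1.8pt);
  \node[above right] at (\x,.8) {$a_{\n}$};
  \node[below] at (\x,-.85) {$b_{\n}$};
  \node[right] at (\x,.1) {$2$};}
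\foreach \x in {1,2,4,5,7,8,10,11} \fill (\x,.8) circle (1.8pt);
\foreach \x in {1,2,3,4,5,7,8,9,10,11} \fill (\x,-.8) circle (1.8pt);
\foreach \x/\n in {0/1,6/3,12/5}{
  \fill (\x,0) circle (1.8pt);
  \node[above] at (\x,.18) {$w_{\n}$};}
\foreach \x in {-.7,12.7}{
  \fill (\x,.4) circle (1.8pt);
  \fill (\x,-.4) circle (1.8pt);}
\foreach \x/\n in {1.5/3,2.5/2,3.5/1,4.5/4,7.5/4,8.5/1,9.5/2,10.5/3}
  \node[above] at (\x,-.8) {$\n$};
\foreach \x/\n in {.35/2,5.65/1,6.35/1,11.65/2}
  \node at (\x,-.62) {$\n$};
\end{tikzpicture}
\caption{The graph $P(4,2,5)$, with the non-zero values of $5z$.}
\label{fig:chain}
\end{figure}

\begin{example}
For $m=4$ and $p/q=2/5$, we have $(c_1,\dots,c_5)=(1,0,1,0,1)$.
Figure \ref{fig:chain} shows the weighting for $s=22/5$.
Each of the six pentagons has weight $7/5$, and \eqref{eq:cap} is tight at every named vertex.
By Lemma \ref{lem:pent}, $\rho(P^+)=2-5/22=39/22$.
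$\lhd$
\end{example}

\subsection{Chains of cliques}
For ratios above $2$, we keep the numbers $c_j$ and change the links.
The graph $Q=Q(m,p,q)$ has \emph{terminals} $u_0,\dots,u_q$.
Link $j$ contains $u_{j-1}$ and $u_j$, and its other vertices are new.
It is a clique on $m-1+c_j$ vertices, except when $m=4$ and $c_j=0$.
In that case it is a \emph{bowtie}, formed by two triangles $u_{j-1}vw$ and $u_jv'w$ that share only $w$.
Let $Q_J$ be the union of the links indexed by an interval $J$.
Every block of $Q_J$ is a clique, so $Q_J$ is chordal.

\begin{lemma}\label{lem:clique}
Let $r\geq 1$ and $\theta=2r-m$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\rho(Q^+)\leq r$, then $\theta\geq p/q$.
\item If $0\leq\theta<1$ and $J$ is $\theta$-admissible, then $\rho(Q_J^+)\leq r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $y$ from Lemma \ref{lem:lp}.
Let $\lambda_j$ be the sum of the loads that the edges of link $j$ put on its two terminals.
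If the link is a clique $K$, then
\[
2(|K|-r)\leq 2y(E[K])\leq|K|-2+\lambda_j.
\]
If it is a bowtie, each of its edges meets $w$ or a terminal, so $2(3-r)\leq 1+\lambda_j$.
In both cases $\lambda_j\geq 1+c_j-\theta$.
There are $q+1$ terminals, so summing over $j$ gives $q+(p+1)-q\theta\leq q+1$, that is, $p\leq q\theta$.

(ii) Take numbers $\xi_j$ as in \eqref{eq:orbit}.
We weight link $j$ so that it puts load $\mu=\xi_{j-1}$ on $u_{j-1}$ and load $\mu'=1-\xi_j$ on $u_j$.
Every terminal then has total load at most $1$, and $\mu+\mu'=1+c_j-\theta$.

Suppose that the link is a clique $K$ with $k=|K|-2\geq 2$ non-terminals.
Give weight $\mu/k$ to each edge from $u_{j-1}$ to a non-terminal, weight $\mu'/k$ to each edge from $u_j$ to a non-terminal, and weight $0$ to $u_{j-1}u_j$.
Give each remaining edge the weight $(1-(\mu+\mu')/k)/(k-1)\geq 0$.
The non-terminals have load $1$, and
\[
f_y(K)=k+2-\frac{k+\mu+\mu'}{2}=\frac{m+\theta}{2}=r.
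\]

Suppose that the link is a bowtie, so that $\mu+\mu'=1-\theta$.
Give the edges $u_{j-1}v$, $vw$, $u_jv'$, $v'w$ the respective weights $\mu$, $1-\theta/2-\mu$, $\mu'$, $1-\theta/2-\mu'$, and give the other two edges weight $0$.
These weights are non-negative, $w$ has load $1$, and $v,v'$ have load $1-\theta/2$.
Both triangles have $f_y=2+\theta/2=r$.

Thus $f_y(K)=r$ for every maximal clique $K$, and so $f_y(K)\leq r$ for every clique.
Chordal graphs are perfect, so every vertex set $U$ can be partitioned into $\alpha(U)$ cliques.
Subadditivity gives $f_y(U)\leq r\alpha(U)$, and Lemma \ref{lem:lp} applies.
\end{proof}

\subsection{The spectrum and the limit of local characterizations}
We can now list all the ratios.

\begin{theorem}\label{thm:spectrum}
A real number $r$ is the population monotonicity ratio of an independent set game if and only if $r\in\{1,3/2,5/3\}$ or $r$ is rational and $r\geq 7/4$.
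Each of these values below $2$ is attained on a triangle-free outerplanar graph, and each of the others on a chordal graph.
\end{theorem}
\begin{proof}
Every ratio is rational by Lemma \ref{lem:lp}.
If $\rho(G)<7/4$, then Lemma \ref{lem:lower} shows that $D\leq 3$ and that $G^\circ$ has no heavy triangle.
Lemma \ref{lem:upper} then gives $\rho(G)\in\{1,3/2,5/3\}$.

For a star $K_{1,m}$ with $m\geq 1$, inequality \eqref{eq:cap} forces $s\geq m$, and $z=0$ is feasible when $s=m$.
So $\rho(K_{1,m}^+)=2-1/m$.
Any other rational $r\in[7/4,2)$ satisfies $1/(2-r)=m+p/q$ with $m\geq 4$ and coprime $0<p<q$.
Lemma \ref{lem:pent}, with $J=\{1,\dots,q\}$, gives $\rho(P^+)=r$.

Every fractional matching of $K_m$ has $f_y(V(K_m))\geq m/2$, with equality for the constant weight $1/(m-1)$.
As $f_y$ is non-decreasing, $\rho(K_m^+)=m/2$ for $m\geq 4$.
Any other rational $r\geq 2$ satisfies $2r=m+p/q$ with $m\geq 4$ and coprime $0<p<q$.
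Lemma \ref{lem:clique} gives $\rho(Q^+)=r$.

Finally, passing from $H$ to $H^+$ preserves being triangle-free, outerplanar or chordal.
\end{proof}

The same chains show that, from $7/4$ on, a graph can exceed a given ratio although no small part of it reveals this.

\begin{theorem}\label{thm:local}
Let $r\geq 1$ be a real number.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $r<7/4$, then $\rho(G)\leq r$ if and only if $D\leq 1/(2-r)$ and $G^\circ$ has no heavy triangle.
This property is local and can be tested in polynomial time.
\item If $r\geq 7/4$, then the property $\rho(G)\leq r$ is not local.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The equivalence follows from Lemmas \ref{lem:lower} and \ref{lem:upper}.
The $4$-ball at $v$ determines whether $v$ is inner, its degree in $G^\circ$, and whether it lies in a heavy triangle.
All of these can be computed in polynomial time.

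(ii) Write $1/(2-r)=m+\theta$ if $r<2$, and $2r=m+\theta$ if $r\geq 2$, with an integer $m\geq 4$ and $0\leq\theta<1$.
Fix a radius $R$, and let $L=2R+3$.
The floor function is right-continuous, so there is a reduced fraction $p/q\in(\theta,1)$ with
\[
\lfloor\ell p/q\rfloor=\lfloor\ell\theta\rfloor\qquad\text{for }\ell=1,\dots,L.
\]
Since $\lfloor q\theta\rfloor<p$, we have $q>L$.
Let $H=P(m,p,q)$ if $r<2$, and $H=Q(m,p,q)$ otherwise.
Part (i) of Lemma \ref{lem:pent} or \ref{lem:clique} gives $\rho(H^+)>r$.

We claim that every interval $J$ with $|J|\leq L$ is $\theta$-admissible.
Let $0\leq h<k\leq q$ with $\ell=k-h\leq L$.
Then
\[
c_{h+1}+\dots+c_k=\ell p/q+\sigma_h-\sigma_k.
\]
Here $|\sigma_h-\sigma_k|<1$, because $(h,k)\neq(0,q)$ and $0<\sigma_j<1$ for $0<j<q$.
So the sum is $\lfloor\ell\theta\rfloor$ or $\lfloor\ell\theta\rfloor+1$, and it differs from $\ell\theta$ by at most $1$.
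Hence the numbers $j\theta-(c_1+\dots+c_j)$ vary by at most $1$ over any $L+1$ consecutive indices.
A common translation puts them in $[0,1]$, which proves the claim.

Part (ii) of Lemma \ref{lem:pent} or \ref{lem:clique} now gives $\rho(H_J^+)\leq r$ whenever $|J|\leq L$.
Only consecutive links share vertices, so every $R$-ball of $H^+$ is also an $R$-ball of one of these graphs $H_J^+$.
Any family of allowed $R$-balls that accepts all graphs of ratio at most $r$ therefore accepts $H^+$ as well.
\end{proof}

The conclusion does not depend on our particular definition of locality.

\begin{corollary}
For $r\geq 1$, the property $\rho(G)\leq r$ can be expressed by a first-order sentence in the language of graphs if and only if $r<7/4$.
\end{corollary}
\begin{proof}
The conditions in Theorem \ref{thm:local}(i) are first-order.
For $r\geq 7/4$, we use the following form of Hanf's theorem \cite{FSV95}.
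For every sentence and degree bound, there are $R$ and $k$ such that two graphs within the degree bound agree on the sentence whenever each isomorphism type of $R$-ball occurs equally often in both or at least $k$ times in both.

The graphs in the preceding proof have maximum degree at most $2m$, whatever $R$ is.
Let $G_0$ be the disjoint union of $k$ copies of every $H_J^+$ with $|J|\leq L$, and let $G_1$ be the disjoint union of $G_0$ and $H^+$.
These two graphs agree on the sentence.
By Lemma \ref{lem:lp}, the ratio of a graph is the largest ratio of a component, so $\rho(G_0)\leq r<\rho(G_1)$.
\end{proof}

\subsection{Hardness below $2$}
Our last construction adapts the variable and clause gadgets of the classical reduction to vertex cover \cite{GJ79}.
The clause triangles are stretched to odd cycles that are just long enough to satisfy \eqref{eq:set}.
The symmetry between three colors lets us verify \eqref{eq:set} for all vertex sets at once.

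\begin{theorem}\label{thm:hard}
There is a constant $r_0<2$ such that, for every fixed $r\in[r_0,2)$, it is NP-hard to decide whether $\rho(G)\leq r$.
\end{theorem}
\begin{proof}
Take $\varepsilon$ from Lemma \ref{lem:gap}, and put $s_0=\max\{21,\,1+405/\varepsilon\}$ and $r_0=2-1/s_0$.
For $r\in[r_0,2)$, write $s=1/(2-r)=m+\theta$ with $m$ an integer and $0\leq\theta<1$.
Let $\ell$ be the least odd integer with $3\ell(1+\theta)\geq 2s-1$.
Then
\begin{equation}\label{eq:ell}
2s-1\leq 3\ell(1+\theta)\leq 2s+11.
\end{equation}

Let $X$ be a $5$-regular graph on $n$ vertices, with its edges oriented arbitrarily.
For each vertex $v$, introduce Boolean variables $v_0,v_1,v_2,v_3$ and the \emph{triple} $\{v_1,v_2,v_3\}$.
For each arc $uv$ and $i\in\{1,2,3\}$, introduce the triple $\{u_0,u_i,v_i\}$.
Build a graph $F$ as follows.
\begin{enumerate}
\item[--] For each variable $a$, take a \emph{variable edge} with endpoints $a^0$ and $a^1$.
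\item[--] For each arc $uv$, add the edges $u_0^0v_0^1$ and $u_0^1v_0^0$.
\item[--] For each triple $\{a,b,c\}$ and each $\beta\in\{0,1\}$, add a new \emph{clause cycle} of length $3\ell$.
Choose three \emph{ports} that divide it into paths of length $\ell$, and join them to $a^\beta$, $b^\beta$ and $c^\beta$, respectively.
\end{enumerate}
There are $M=17n$ clause cycles and $4n+5n+51n=60n$ edges outside them.
The maximum degree of $F$ is at most $21$.
Obtain $H$ by padding every vertex of $F$ to degree $m$, and let $G=H^+$.
Since $m$ and $\ell$ are constants, this takes polynomial time.

We first show that $\rho(G)\leq r$ if $X$ is $3$-colorable.
Put $z_e=\theta/2$ on the clause cycles and $z_e=0$ elsewhere, so that \eqref{eq:cap} holds.
Take a proper coloring of $X$ with colors $1,2,3$, and permute the colors uniformly at random.
Set $v_0=1$, and for $i\in\{1,2,3\}$ set $v_i=1$ exactly when $v$ has color $i$.
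In every triple, exactly two variables agree, and each of the three pairs is the agreeing one with probability $1/3$.

Paint $a^\beta$ red if $a$ has value $\beta$, and blue otherwise.
Paint each port opposite to the variable vertex joined to it.
On each clause cycle, exactly one of the three paths has ends of the same color.
Since $\ell$ is odd, we can paint the cycle so that its only monochromatic edge is a uniformly random edge of that path.
Paint each leaf opposite to its neighbor.
Now an edge of $H$ is monochromatic with probability $1/(3\ell)$ if it lies on a clause cycle, and never otherwise.

Let $U\subseteq V(H)$, and let $k$ be the number of edges of $E[U]$ on clause cycles.
Deleting one endpoint of each monochromatic edge in $U$ leaves the union of two independent sets.
Taking expectations gives $2\alpha(U)\geq|U|-k/(3\ell)$.
Both sides of \eqref{eq:set} are additive over components, so we may assume that $H[U]$ is connected.
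If it is a tree, \eqref{eq:set} holds by Lemma \ref{lem:excess}.
Otherwise $|E[U]|\geq\max\{|U|,k\}\geq(|U|+k)/2$, and \eqref{eq:ell} yields
\[
s|U|-|E[U]|-\frac{\theta k}{2}
\leq\Big(s-\frac12\Big)|U|-\frac{(1+\theta)k}{2}
\leq\Big(s-\frac12\Big)\Big(|U|-\frac{k}{3\ell}\Big)
\leq(2s-1)\alpha(U).
\]
Hence $\rho(G)\leq r$.

Conversely, suppose that $\rho(G)\leq r$, and take $z$ from Lemma \ref{lem:excess}.
The variable edges and the clause cycles partition $V(F)$; call them the \emph{parts}.
Their independence numbers add up to $(|V(F)|-M)/2$.
Let $I$ be a maximum independent set of $F$, and write $|I|=(|V(F)|-M)/2-g$.
By \eqref{eq:cap}, $z(E(F))\leq\theta|V(F)|/2$.
So \eqref{eq:set} for $U=V(F)$ gives
\[
(2s-1)\Big(\frac M2+g\Big)\leq|E(F)|-\frac{1-\theta}{2}|V(F)|\leq 60n+\frac{3\ell(1+\theta)}{2}M.
\]
With \eqref{eq:ell}, this implies $(2s-1)g\leq 60n+6M=162n$.

Call a part \emph{deficient} if $I$ does not contain a maximum independent set of it.
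At most $g$ parts are deficient.
Assign to each vertex $v$ of $X$ its four variable edges, the cycles of its own triple, and the cycles of the arcs leaving $v$.
Call $v$ \emph{good} if none of these parts is deficient.
All but at most $g$ vertices are good.
Give each variable $a$ of a good vertex the value $\beta$ for which $a^\beta\in I$.

If all three variables of a triple have value $\beta$, then $I$ avoids the ports of the corresponding cycle.
It then contains at most $3(\ell-1)/2$ vertices of that cycle, so the cycle is deficient.
Thus for every good $v$, the values $v_1,v_2,v_3$ are not all equal, and we can give $v$ a color $i\in\{1,2,3\}$ with $v_i=v_0$.
If $uv$ is an arc between good vertices, then $u_0=v_0$ because $I$ is independent.
If both ends had color $i$, the triple $\{u_0,u_i,v_i\}$ would be constant, contradicting that $u$ is good.
Color the remaining vertices arbitrarily.
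At most $5g\leq 810n/(2s-1)<\varepsilon n$ edges of $X$ are monochromatic.
Deciding whether $\rho(G)\leq r$ therefore distinguishes the two cases of Lemma \ref{lem:gap}.
\end{proof}

\section{Discussion}\label{sec:dis}
For $r=1$, Theorem \ref{thm:local}(i) recovers the theorem of Wang et al.\ \cite{WXDX22}.
Indeed, deleting an edge $uv$ from $G[W]$ requires a vertex of $N(u,v)$, which has degree two in $G^\circ$.
So $D=1$ exactly when the edges of $G[W]$, their non-pendant edges of type I, form a matching.
Every inner vertex then has a non-inner neighbor, which gives their other condition, that all vertices are within distance two of a pendant vertex.
Relaxing the budget admits no new graph until the ratio reaches $3/2$.
It produces exactly two further local classes, at $3/2$ and $5/3$.

The gap above $1$ has no analogue for the core.
On a cycle of length $2k+1$, the cheapest allocation that gives every coalition at least its value pays $1/2$ to each edge.
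Its total is $1+1/(2k)$ times the value of the grand coalition, a factor that tends to $1$.
By Lemma \ref{lem:upper}, the population monotonicity ratio of the same game is $3/2$ for every $k$.

We leave two questions open.
The constant $r_0$ depends on the unspecified constant in Lemma \ref{lem:gap}, and we have not located the point of $[7/4,r_0]$ at which recognition becomes NP-hard.
Also, our chains for the fraction $p/q$ have $q$ links, and it would be interesting to know whether graphs of size polynomial in $m$ and $\log q$ can attain the same ratios.

\begin{thebibliography}{99}

\bibitem{BSSS26}
M.~Bassan, D.~G. Simon, F.~Skerman, and S.~Spiro.
\newblock What are the possible values of the conductance of a graph?
\newblock arXiv:2612.13221, 2026.

\bibitem{BU79}
M.~Boulala and J.-P. Uhry.
\newblock Polytope des ind\'ependants d'un graphe s\'erie-parall\`ele.
\newblock {\em Discrete Mathematics}, 27:225--243, 1979.

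\bibitem{DIN99}
X.~Deng, T.~Ibaraki, and H.~Nagamochi.
\newblock Algorithmic aspects of the core of combinatorial optimization games.
\newblock {\em Mathematics of Operations Research}, 24:751--766, 1999.

\bibitem{FSV95}
R.~Fagin, L.~J. Stockmeyer, and M.~Y. Vardi.
\newblock On monadic NP vs.\ monadic co-NP.
\newblock {\em Information and Computation}, 120:78--92, 1995.

\bibitem{FHKS02}
U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan.
\newblock Approximating the domatic number.
\newblock {\em SIAM Journal on Computing}, 32:172--195, 2002.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\newblock {\em Computers and Intractability}.
\newblock Freeman, 1979.

\bibitem{IMM08}
N.~Immorlica, M.~Mahdian, and V.~S. Mirrokni.
\newblock Limitations of cross-monotonic cost-sharing schemes.
\newblock {\em ACM Transactions on Algorithms}, 4(2):1--25, 2008.

\bibitem{LXF21}
B.~Liu, H.~Xiao, and Q.~Fang.
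\newblock A combinatorial characterization for population monotonic allocations in convex independent set games.
\newblock {\em Asia-Pacific Journal of Operational Research}, 38:2140006, 2021.

\bibitem{Lot02}
M.~Lothaire.
\newblock {\em Algebraic Combinatorics on Words}.
\newblock Cambridge University Press, 2002.

\bibitem{Pet94}
E.~Petrank.
\newblock The hardness of approximation: Gap location.
\newblock {\em Computational Complexity}, 4:133--157, 1994.

\bibitem{RK91}
S.~P. Radziszowski and D.~L. Kreher.
\newblock Minimum triangle-free graphs.
\newblock {\em Ars Combinatoria}, 31:65--92, 1991.

\bibitem{RV86}
A.~Ruci\'nski and A.~Vince.
\newblock Strongly balanced graphs and random graphs.
\newblock {\em Journal of Graph Theory}, 10:251--264, 1986.

\bibitem{Sol22}
T.~Solymosi.
\newblock Assignment games with population monotonic allocation schemes.
\newblock arXiv:2210.17373, 2022.

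\bibitem{Spru90}
Y.~Sprumont.
\newblock Population monotonic allocation schemes for cooperative games with transferable utility.
\newblock {\em Games and Economic Behavior}, 2:378--394, 1990.

\bibitem{WXDX22}
L.~Wang, H.~Xiao, D.~Du, and D.~Xu.
\newblock On the population monotonicity of independent set games.
\newblock {\em Operations Research Letters}, 50:470--474, 2022.

\bibitem{XF22}
H.~Xiao and Q.~Fang.
\newblock Population monotonicity in matching games.
\newblock {\em Journal of Combinatorial Optimization}, 43:699--709, 2022.

\bibitem{XFD20}
H.~Xiao, Q.~Fang, and D.-Z. Du.
\newblock Population monotonic allocation schemes for vertex cover games.
\newblock {\em Theoretical Computer Science}, 842:41--49, 2020.

\bibitem{XWF21}
H.~Xiao, Y.~Wang, and Q.~Fang.
\newblock On the convexity of independent set games.
\newblock {\em Discrete Applied Mathematics}, 291:271--276, 2021.

\end{thebibliography}
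\end{document}
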